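# A Chord and a Tangent Suffice for Randomized Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a sequence of approximate best responses protect a sensor network against every intrusion? How little analysis does it take to prove this? Krause, Roper and Golovin showed that, for $n$ monotone submodular objectives with values in $[0,1]$, their RSENSE algorithm converts an $\alpha$-approximate maximization routine into a randomized strategy whose worst-case value is at least $\alpha$ times the optimum, minus $\varepsilon$. In this paper, we give a short, self-contained proof of this guarantee and of its extension to TRSENSE, with the algorithms and iteration counts unchanged. The only analytic facts used are that an exponential lies below its chord and that the logarithm lies below its tangent. The second-order estimate in the usual analysis is replaced by an algebraic identity.

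## 1 Introduction

We consider the problem of randomizing observations against an adversary who knows the distribution from which they are drawn. Think of a guard who selects a patrol at random, and an intruder who has watched the guard for a long time. There may be exponentially many patrols, and even the best patrol against a known intruder may be computable only approximately. Krause *et al.* [2011] proved that an approximation algorithm for the latter task is enough: their RSENSE algorithm calls it repeatedly against a multiplicatively reweighted adversary and averages the answers.

Their proof is brief because it invokes the regret bound of Freund and Schapire [1999], which contains nearly all of the work. The standard proofs of such bounds first estimate a potential function. They then use a second-order inequality, such as Hoeffding's lemma or a Taylor bound on the logarithm, to turn that estimate into an additive error.

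In this paper, we prove the guarantee directly from the update rule, without a second-order inequality. We follow the probability of a single scenario. The ratio of two consecutive values of this probability is an average of exponentials of payoff *differences*, which we bound by one chord. With the step size that RSENSE already uses, this chord takes exactly the value needed to finish the proof. The argument uses no outside result and needs no smallness assumption on the step size or on $\varepsilon$.

## 2 The Randomized Sensing Problem

Let $\mathcal V$ be a finite set of locations, and let $\mathcal C\subseteq 2^{\mathcal V}$ be a nonempty family of feasible observation sets. The adversary has a finite set $\mathcal I$ of $n\ge2$ scenarios.[^1] Each scenario $i$ has a sensing quality function $F_i:2^{\mathcal V}\to[0,1]$ with $F_i(\emptyset)=0$. We assume that $F_i$ is *monotone* and *submodular*: the gain $F_i(\mathcal A\cup\{s\})-F_i(\mathcal A)$ is nonnegative, and does not increase as $\mathcal A\subseteq\mathcal V\setminus\{s\}$ grows.

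Let $\mathcal P$ be the set of distributions on $\mathcal C$. For $P\in\mathcal P$ and a distribution $Q$ on $\mathcal I$, write

$$\mathbf M(P,Q)=\sum_{\mathcal A}\sum_i P(\mathcal A)Q(i)F_i(\mathcal A),\qquad \mathbf V(P)=\min_{i\in\mathcal I}\mathbf M(P,i),$$

where a set or a scenario stands for the point mass on it. The goal is to maximize $\mathbf V(P)$ over $\mathcal P$.

We are given an *$\alpha$-approximate subroutine*, for some $\alpha>0$. On input a monotone submodular $F:2^{\mathcal V}\to[0,1]$, it returns $\mathcal A'\in\mathcal C$ with $F(\mathcal A')\ge\alpha\max_{\mathcal A\in\mathcal C}F(\mathcal A)$. For every distribution $Q$, the function $\mathbf M(\cdot,Q)$ is a convex combination of the $F_i$ and hence a valid input. This is the only use of monotonicity and submodularity.

[^1]: For $n=1$, the iteration count $4\lceil\ln n/\varepsilon^2\rceil$ is zero. In that case one call to the subroutine solves the problem with no additive error.

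## 3 The RSENSE Algorithm

We first recall the algorithm of Krause *et al.* [2011]. Given a number of iterations $T\ge1$, set

$$\eta=\sqrt{\frac{2\ln n}{T}},\qquad \beta=\frac1{1+\eta},$$

and let $Q_1$ be uniform on $\mathcal I$. In iteration $t=1,\dots,T$, RSENSE obtains $\mathcal A_t$ by running the subroutine on $\mathbf M(\cdot,Q_t)$, and then sets

$$Q_{t+1}(i)=\frac{Q_t(i)\,\beta^{F_i(\mathcal A_t)}}{\sum_j Q_t(j)\,\beta^{F_j(\mathcal A_t)}}.\tag{1}$$

All of these probabilities are positive. The output is $\bar P=\frac1T\sum_t\delta_{\mathcal A_t}$, where $\delta_{\mathcal A}$ is the point mass on $\mathcal A$.

**Theorem 1.** *In the setting of Section 2, for every integer $T\ge1$, RSENSE run for $T$ iterations with an $\alpha$-approximate subroutine returns $\bar P$ with*

$$\mathbf V(\bar P)\ \ge\ \alpha\max_{P\in\mathcal P}\mathbf V(P)-\sqrt{\frac{2\ln n}{T}}.$$

*In particular, for any $\varepsilon>0$ and $T=4\lceil\ln n/\varepsilon^2\rceil$, the additive error is at most $\varepsilon$.*

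The last sentence is Theorem 1 of Krause *et al.* [2011]. We obtain it as the case $\lambda=1$ of the next theorem, which takes no more effort to prove.

### 3.1 Trading Off Worst-Case and Average-Case Performance

Fix a distribution $R$ on $\mathcal I$ and a parameter $\lambda\in[0,1]$, and let

$$\mathbf V_\lambda(P)=\lambda\mathbf V(P)+(1-\lambda)\mathbf M(P,R).$$

The TRSENSE algorithm keeps the update (1), but obtains $\mathcal A_t$ by running the subroutine on $\mathbf M(\cdot,R_t)$, where $R_t=\lambda Q_t+(1-\lambda)R$. For $\lambda=1$ it is RSENSE. The following statement contains Theorem 2 of Krause *et al.* [2011].

**Theorem 2.** *In the setting of Section 2, for every distribution $R$ on $\mathcal I$, every $\lambda\in[0,1]$ and every integer $T\ge1$, TRSENSE run for $T$ iterations with an $\alpha$-approximate subroutine returns $\bar P$ with*

$$\mathbf V_\lambda(\bar P)\ \ge\ \alpha\max_{P\in\mathcal P}\mathbf V_\lambda(P)-\lambda\sqrt{\frac{2\ln n}{T}}.$$

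*In particular, for any $\varepsilon>0$ and $T=4\lceil\ln n/\varepsilon^2\rceil$, the additive error is at most $\varepsilon$.*

*Proof.* By convexity, on $[-1,1]$ the function $(1+\eta)^y$ lies below its chord

$$h(y)=\frac{1+y}{2}\,(1+\eta)+\frac{1-y}{2}\cdot\frac1{1+\eta}.$$

As a function on all of $\mathbb R$, $h$ is affine and strictly increasing, and

$$h(-\eta)=\frac{1-\eta^2}{2}+\frac12=1-\frac{\ln n}{T}.\tag{2}$$

Let $i$ be a scenario with $\mathbf M(\bar P,i)=\mathbf V(\bar P)$. Then

$$
\begin{aligned}
h(-\eta)&\le\frac1T\sum_t\Big(1+\ln\frac{Q_t(i)}{Q_{t+1}(i)}\Big) &&(3)\\
&\le\frac1T\sum_t\frac{Q_t(i)}{Q_{t+1}(i)} &&(4)\\
&=\frac1T\sum_t\sum_jQ_t(j)\,(1+\eta)^{F_i(\mathcal A_t)-F_j(\mathcal A_t)} &&(5)\\
&\le h\Big(\mathbf V(\bar P)-\frac1T\sum_t\mathbf M(\mathcal A_t,Q_t)\Big). &&(6)
\end{aligned}
$$

Here, (3) follows from (2), because the logarithms telescope to $\ln Q_1(i)-\ln Q_{T+1}(i)\ge-\ln n$. Line (4) is the tangent bound $1+\ln u\le u$, and (5) is the update rule (1). For (6), each exponent lies in $[-1,1]$, so we bound each exponential by $h$ and move both averages inside this affine function.

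Since $h$ is strictly increasing, $\mathbf V(\bar P)\ge\frac1T\sum_t\mathbf M(\mathcal A_t,Q_t)-\eta$. Multiplying by $\lambda$ and adding $(1-\lambda)\mathbf M(\bar P,R)$ gives

$$\mathbf V_\lambda(\bar P)\ \ge\ \frac1T\sum_t\mathbf M(\mathcal A_t,R_t)-\lambda\eta.\tag{7}$$

For every $P\in\mathcal P$ and every $t$, the guarantee of the subroutine yields

$$\mathbf M(\mathcal A_t,R_t)\ge\alpha\,\mathbf M(P,R_t)\ge\alpha\,\mathbf V_\lambda(P),$$

since $\mathbf M(P,R_t)\le\max_{\mathcal A\in\mathcal C}\mathbf M(\mathcal A,R_t)$ and $\mathbf M(P,Q_t)\ge\mathbf V(P)$. Substituting into (7) proves the bound. Finally, $T\ge4\ln n/\varepsilon^2$ gives $\eta\le\varepsilon/\sqrt2$. □

## 4 Comparison with Earlier Proofs

We now compare this argument with the known routes to the theorem, counting the work inside any regret bound that they cite. Nothing in this section is needed for the proof.

**The Original Proof.** The bound of Freund and Schapire [1999] comes from a relative-entropy estimate, which uses a chord bound and a tangent bound. Tuning it requires a third inequality, $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$. The resulting error is $\eta+\eta^2/2$, and comparing this with $\varepsilon$ requires setting aside large $\varepsilon$ as trivial.

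**The Direct Potential Argument.** The shortest alternative we know adapts the packing analysis of Young [1995]; see also Arora *et al.* [2012]. One passes to the shortfalls $\ell_t(j)=1-F_j(\mathcal A_t)$ and bounds the potential $\sum_j(1+\eta)^{\ell_1(j)+\dots+\ell_t(j)}$ from both sides. A chord bound and a tangent bound give

$$\bar\ell\,\ln(1+\eta)\le\eta\,\bar m+\eta^2/2,$$

where $\bar\ell$ is the time average of $\ell_t(i)$ and $\bar m$ is that of $\sum_jQ_t(j)\ell_t(j)$. To conclude, one applies the Taylor bound $\ln(1+\eta)\ge\eta-\eta^2/2$ and then bounds the remainder using $\bar\ell\le1$. This also gives error $\eta$.

Substituting the first-order bound $\ln(1+\eta)\ge\eta/(1+\eta)$ is not enough. It gives error $\eta/2+\eta/(1+\eta)$, which exceeds $\varepsilon$ at the prescribed $T$ when $\varepsilon$ is small. Our proof keeps the chord and the tangent, and the substitution (2) replaces both concluding estimates. In particular, $\ln(1+\eta)$ never appears.

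**Proofs via Hoeffding's Lemma.** The textbook analysis [Cesa-Bianchi and Lugosi, 2006] gives error $\ln n/(\theta T)+\theta/8$, where $\theta=\ln(1/\beta)$. For small $\eta$ this is sharper than our bound, so we claim no new regret constant. However, Hoeffding's lemma needs its own second-order argument, and for the $\beta$ of RSENSE one must still estimate $\theta$.

## 5 Related Work

The algorithms and their guarantees are due to Krause *et al.* [2011], and our final step, from (7) to the theorem, is essentially theirs. Young [1995, Section 7] had earlier shown that the error of an approximate oracle carries over to packing and covering algorithms. Chen *et al.* [2017] give a similar reduction for general bounded objectives, with additive term $\sqrt{2\ln n/T}$ and a different step size. Their proof of that bound also invokes a no-regret guarantee. Kawase and Sumita [2019] modify the method to obtain purely multiplicative guarantees, which we do not address.

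The individual tools in our proof are classical. The telescoping sum in (3) is the relative-entropy argument of Freund and Schapire [1999] with a point mass as comparator. Equivalently, $1/Q_t(i)$ is the usual exponential potential divided by the weight of $i$, so our proof is a rearrangement of that method. Bounding an exponential by its chord goes back at least to Hoeffding [1963], and the form on $[-1,1]$ is familiar from the boosting analysis of Schapire and Singer [1999].

The closest use of this chord that we know is by Luo and Schapire [2014]. They apply it to each action's loss relative to the weighted mean, obtain a hyperbolic cosine, and finish with Hoeffding's lemma. We instead apply it to differences from the fixed comparator $i$, and finish by evaluating the chord at $-\eta$. We are not aware of an earlier proof that concludes through (2).

## 6 Conclusions

We proved the guarantees of RSENSE and TRSENSE for monotone submodular objectives in $[0,1]$ and an $\alpha$-approximate subroutine, with the original parameters. The classical analysis was already short, and the simplification is a specific one: its second-order estimate is unnecessary. Once the update is written as a ratio, a chord, a tangent and the identity $h(-\eta)=1-\eta^2/2$ suffice.
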